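\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Timely Gossip Without a Truth Oracle: Optimal Version Age Under Adversarial Information Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fully connected network of $n$ nodes that track a source by Poisson gossip, where each inter-node packet mutates independently with probability $p$. The original model of this problem assumes that a node facing a true and a false copy of a version recognizes the true one. We remove this assumption and let an adversary, from whom nothing is secret, rewrite mutated packets entirely. Nodes share a clock and know who sent each packet, and packet length and computation are unrestricted. For fixed rates and $0<p<1/2$, the smallest worst-case version age at which a $1-o(1)$ fraction of the nodes can hold the truth is
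\[
(1+o(1))\,\frac{\lambda_e}{2\lambda(1-2p)\log\frac{1-p}{p}}\cdot\frac{\log^2 n}{\log\log n},
\]
where $\lambda_e$ is the version rate and $\lambda$ is the gossip rate. Our protocol works even if the adversary foresees all transmissions. The lower bound uses a causal adversary when packets do not depend on the sender's outgoing contacts, and one with foresight when they do. In the former case, the age becomes linear in $n$ if $p\ge 1/2$ or if senders are anonymous. For $p<1/2$, bounded-degree graphs of logarithmic diameter achieve age $O(\log n)$, and thus beat the fully connected network.
\end{abstract}

\section{Introduction}

We ask how fresh the information in a gossip network can be if it also has to be true. A source produces new versions at rate $\lambda_e$ and sends packets to uniformly chosen user nodes at total rate $\lambda_s$. Each of the $n$ user nodes sends packets to uniformly chosen peers at rate $\lambda$. If transmissions are faithful, a node lags the source by about $(\lambda_e/\lambda)\log n$ versions \cite{Yates}. This lag is its version age.

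Kaswan and Ulukus \cite{KU} introduced mutation into this model. Each inter-node transmission turns into misinformation with probability $p$, through noise or deliberate tampering, and the receiver cannot tell when this has happened. Their nodes keep the newest version, and when true and false copies of one version meet, the true copy wins. They compute the resulting fraction of truthful nodes by a recursion. The tie-breaking rule amounts to an oracle for the truth. Such an oracle may exist for software that can be tested, but often there is none for a news item or a remote measurement. Maranzatto, Srivastava and Ulukus \cite{MSU} drop the rule, retain the keep-the-newest protocol, and find that the truthful fraction vanishes as $n$ grows. Other notions of accuracy under specific gossip rules are studied in \cite{BEB,TBG}. These works leave open what the best protocol can do without an oracle.

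It is not clear at first that gossip can help at all. A fresh packet reaches a typical node after order $\log n$ hops, so it has almost certainly been tampered with. Repetition over a link is too slow, since a given link is used once in order $n$ time units. Nor can a node check a claim such as ``I heard this from node $j$'', since it does not know which contacts took place.

Related questions have been studied in distributed computing. Pelc and Peleg \cite{PP} show that broadcasting under random malicious transmission failures is feasible in the message passing model exactly when $p<1/2$. There, the protocol decides which links to use and can reuse them. Checking the routes of relayed messages goes back to Dolev \cite{Dolev}. Gossip without signatures against a bounded set of faulty nodes is treated in \cite{MMR,MS}, the latter using route annotations. For random bit flips, logarithmic broadcast time is possible when nodes can reliably stay silent \cite{FHK}, whereas linear time is needed when every message from a constant-size alphabet can be mistaken for every other \cite{BFKN}. In our problem the contacts are random and unknown, a constant fraction of all packets is forged, and packets may be long.

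We find the optimal version age, including its leading constant, for every $0<p<1/2$, assuming that receivers know the identity of senders and that packet length and computation are free. It has order $\log^2 n/\log\log n$. Nodes that could recognize and discard mutated packets would have age about $\lambda_e\log n/((1-p)\lambda)$. Hence truth can prevail without verification, at an unavoidable price of order $\log n/\log\log n$ in age.

The reason for this price is as follows. Let $\nu=(1-2p)\lambda$ and $\kappa=\log\frac{1-p}{p}$. Over a period of length $\tau$, roughly $ne^{-\nu\kappa\tau}$ nodes happen to have their rates of honest and mutated transmissions interchanged. The adversary can make such a node a convincing witness to a contact that never occurred. When $m$ nodes know a piece of news, these false witnesses mask the true ones for a time $\log(n/m)/(\nu\kappa)$. In that time $m$ grows only by a factor of about $\log n$. Summing these delays gives the formula in the abstract. A sparse network offers few possible false witnesses for each contact, and we show that it can avoid the price. Our proofs follow the classical pattern of full-information protocols and indistinguishable executions. The work lies in measuring exactly how fast two executions are forced to diverge.

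\section{System Model and Optimal Age Characterization}

The source is node $0$ and the user nodes are $\mathcal N=\{1,\ldots,n\}$. Versions are created by a Poisson process of rate $\lambda_e$, and $V_s(t)$ is the current version number. Their contents are independent and uniform on $\mathbb Z_Q$, where $Q\ge2$. Version $0$ is known to all. Transmissions occur by independent Poisson processes, with rate $\lambda_s/n$ on each link $(0,v)$ and rate $\lambda/(n-1)$ on each link $(u,v)$ between user nodes. Source transmissions are always honest. Every other transmission independently has \emph{sign} $\xi=+1$ (honest) with probability $q=1-p$, and $\xi=-1$ (mutated) with probability $p$. The set of transmissions, with their times, endpoints and signs, is the \emph{pattern}. Its law is the same as in \cite{KU}.

The \emph{view} of a user node lists the time, sender and packet of everything that it has received. It does not include the signs. A \emph{protocol} specifies the packet of each node as a function of its view, the time and a random string shared by all. The source uses its versions in place of a view. Packets can be arbitrarily long. As in \cite{KU}, a packet does not depend on the outgoing transmissions of its sender. We also consider \emph{recipient-aware} protocols, where the view includes the times and recipients of the node's own transmissions, up to and including the current one.

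An honest packet is delivered unchanged. A mutated packet is replaced by whatever the adversary chooses, possibly the original. Unlike in \cite{KU}, version numbers written in the packet are not protected. A \emph{causal} adversary knows the protocol, the random string and everything that has happened so far. A \emph{clairvoyant} adversary also knows the future. In particular, there are no secret keys.

At time $t$, node $i$ uses its view to output a version number $V_i(t)$ and a content. We set $T_i(t)=1$ if $V_i(t)\le V_s(t)$ and the content is that of version $V_i(t)$, and $T_i(t)=0$ otherwise. The version age is $X_i(t)=(V_s(t)-V_i(t))^+$. Against a class of adversaries, the truthful fraction and age of a protocol are
\begin{align}
F&=\liminf_{t\to\infty}\ \inf\ \frac1n\sum_{i}\E[T_i(t)],\\
x&=\limsup_{t\to\infty}\ \sup\ \frac1n\sum_{i}\E[X_i(t)],
\end{align}
where the inner infimum and supremum are over the class. Thus $F$ and $x$ are guarantees for every large time. The parameters $p,\lambda_e,\lambda_s,\lambda$ are positive and fixed as $n\to\infty$. Logarithms are natural and $L=\log n$. For $p<1/2$ we put
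\begin{align}
\nu=(q-p)\lambda,\quad \kappa=\log\frac qp,\quad
x^*=\frac{\lambda_e L^2}{2\nu\kappa\log L}.
\end{align}

\begin{theorem}\label{thm:main}
Let $0<p<1/2$.

(a) There is a protocol with $F\ge1-O(n^{-3})$ and $x\le(1+o(1))x^*$ against clairvoyant adversaries.

(b) Against causal adversaries, every protocol satisfies
\begin{align}\label{eq:converse}
x\ge(2F-1-o(1))\,x^*.
\end{align}
Against clairvoyant adversaries, every recipient-aware protocol satisfies \eqref{eq:converse} as well.
\end{theorem}

Ignoring all gossip gives $F=1$ and $x=n\lambda_e/\lambda_s$. The next result shows that both $p<1/2$ and sender identities are needed to improve on this order.

\begin{theorem}\label{thm:linear}
Suppose that $p\ge1/2$, or that $p>0$ and a receiver learns of the sender only whether it is the source. Then every protocol (not recipient-aware) with $F\ge3/4$ against causal adversaries has $x=\Omega(n)$.
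\end{theorem}

\begin{theorem}\label{thm:sparse}
Let $0<p<1/2$. Let each user node instead split its rate $\lambda$ evenly among its neighbors in a known connected graph of maximum degree $d$ and diameter $D$. There is a protocol with $F\ge1-O(n^{-3})$ and $x=O(d(D+\log n))$ against clairvoyant adversaries.
\end{theorem}

We record some facts for later use. The \emph{balance} $B$ of a user node in an interval of length $\tau$ is the sum of the signs of the transmissions that it sends in the interval. It is the difference of independent Poisson variables with means $q\lambda\tau$ and $p\lambda\tau$, so it has mean $\nu\tau$ and variance $\lambda\tau$. Different nodes have independent balances. For $p<1/2$ and $\theta=\frac12-\sqrt{pq}>0$,
\begin{align}
&\E[e^{-\kappa B}]=1,\qquad \E[e^{-\kappa B/2}]=e^{-2\theta\lambda\tau},\label{eq:mgf}\\
&\PP(B=-b)=e^{-\kappa b}\,\PP(B=b).\label{eq:reflect}
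\end{align}
For a binomial or Poisson variable $Y$ and $y\ge\E[Y]$,
\begin{align}\label{eq:tail}
\PP(Y\ge y)\le(e\,\E[Y]/y)^y.
\end{align}
In Sections~\ref{sec:upper} and \ref{sec:lower}, $0<p<1/2$, a number $\eta\in(0,1/4)$ is fixed, and $n$ is large. Constants may depend on $\eta$, $p$ and the rates.

\section{Protocol and Version Age Derivations}\label{sec:upper}

\subsection{Exchanging Logs}

We first describe an \emph{exchange} on a time interval $[0,\Delta]$. Each user node starts with an input. Its \emph{log} consists of this input and the time, sender and packet of everything received from user nodes during the exchange. The packet that it sends is its current log. An \emph{execution} is a choice of the inputs, of a pattern with distinct transmission times, and of the mutated packets.

Call a set $\mathcal G$ of patterns \emph{separating} if any two executions with patterns in $\mathcal G$ and different input vectors give different final logs at every node. A node \emph{decodes} by looking for an execution with pattern in $\mathcal G$ that produces its final log, and returning that execution's input vector. If the actual pattern is in $\mathcal G$, every node recovers all $n$ inputs, whatever the adversary does.

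\begin{lemma}\label{lem:reduce}
If some separating set has probability $1-O(n^{-3})$, then there is a protocol with $F\ge1-O(n^{-3})$ and $x\le(1+o(1))\lambda_e\Delta+O(1)$ against clairvoyant adversaries.
\end{lemma}

\begin{proof}
The source sends its current version number and content. A new exchange starts at every integer time, and a packet carries one log for each running exchange. Malformed packets are parsed by any fixed rule. The input of a node is the last pair that it received directly from the source, or version $0$ if there is none. At time $t$, a node decodes the exchange started at $\lfloor t-\Delta\rfloor$. It outputs the newest among its own input and the decoded pairs, if any.

If the pattern of this exchange is in $\mathcal G$, all nodes output the last pair sent by the source before the exchange began. The mean version age of that pair is at most $\lambda_e(\Delta+1+1/\lambda_s)$. In any case the output is as new as the node's own input, whose age has second moment $O((n+\Delta)^2)$. By Cauchy--Schwarz, patterns outside $\mathcal G$ contribute $O(n^{-3/2}(n+\Delta))$ to $x$.
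\end{proof}

To find a separating set, we compare two executions, labeled $0$ and $1$. Their patterns need not be the same. Let $S(s)$ be the set of nodes whose two logs differ at time $s$. This set can only grow. If a transmission from $u$ to $v$ occurs at time $s$ in either execution and $v\notin S(s)$, then it occurs in both and delivers the same packet. If also $u\in S(s)$, it cannot be honest in both. Its two signs therefore satisfy
\begin{align}\label{eq:cut}
\xi^0+\xi^1\le0\qquad\text{if }u\in S(s),\ v\notin S(s).
\end{align}

We begin with a constraint obtained by working backward from a node whose logs agree. It holds in any network.

\begin{lemma}\label{lem:back}
Fix a node $i$ and a set of links between user nodes. Let $\mu(W)$ be the total rate of these links that enter a node set $W$ from outside. There is a set of patterns, of probability at least $1-n^{-5}$, with the following property. If two executions have patterns in this set and $i\notin S(\Delta)$, then there are nondecreasing sets $W(s)$, $0\le s\le\Delta$, consisting of $i$ and some endpoints of the links, such that $W(s)\cap S(\Delta-s)=\varnothing$ and
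\begin{align}\label{eq:back}
\theta\Lambda(s)\le|W(s)|\log(1/\theta)+5L,
\end{align}
where $\Lambda(s)=\int_0^s\mu(W(\sigma))\,d\sigma$.
\end{lemma}

\begin{proof}
Let $s$ measure time backward from $\Delta$. A \emph{trace} starts with $W=\{i\}$. Whenever a transmission on one of the links enters $W$ from outside, the trace either adds the sender to $W$ or \emph{rejects} the transmission. Let $\beta$ be the sum of the signs rejected so far. Give the trace the weight $\theta^{|W|-1}e^{\theta\Lambda-\kappa\beta/2}$.

Between transmissions, the weight grows at relative rate $\theta\mu(W)$. At rate $\mu(W)$ the trace splits in two, and the total weight of the two continuations is the old weight times $\theta+e^{-\kappa\xi/2}$. This factor has mean $\theta+2\sqrt{pq}=1-\theta$. The two effects cancel, so the total weight of all traces is a nonnegative martingale started at $1$. With probability at least $1-n^{-5}$ it never exceeds $n^5$. On this event every trace satisfies, at all times,
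\begin{align}\label{eq:trace}
\theta\Lambda\le\kappa\beta/2+|W|\log(1/\theta)+5L.
\end{align}

Given two executions, consider the trace that adds a sender exactly when it is outside $S$ at the time of the transmission. Then $W(s)$ stays disjoint from $S(\Delta-s)$. Hence all the transmissions that it meets are common to both patterns, and it is a trace in both. By \eqref{eq:cut}, $\beta^0+\beta^1\le0$. Averaging \eqref{eq:trace} over the two executions gives \eqref{eq:back}.
\end{proof}

\subsection{A Separating Set for the Fully Connected Network}

Let $g=\lceil L^{1-\eta}\rceil$, $a=\eta/(4\kappa)$ and $m_r=\min\{g^r,\lceil n/\sqrt L\rceil\}$. Let $R$ be the first index with $m_R=\lceil n/\sqrt L\rceil$. The exchange consists of phases $0,\ldots,R-1$ followed by a final period of length $C_1L$. Phase $0$ has length $\tau_0=C_0L$, and phase $r\ge1$ has length
\begin{align}
\tau_r=\frac{\log(n/m_r)+3\eta L}{\nu\kappa}.
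\end{align}
Here $C_0$ and $C_1$ are large constants. Since $(R-1)\log g<L$, we have $\sum_{r=1}^{R-1}(L-r\log g)\le L^2/(2\log g)$, and so
\begin{align}\label{eq:Delta}
\Delta\le\frac{1+6\eta}{1-\eta}\cdot\frac{L^2}{2\nu\kappa\log L}+O(L).
\end{align}

Let $B_r(u)$ be the balance of $u$ in phase $r$. In a phase $r\ge1$, we call $u$
\begin{align*}
\text{\emph{weak} if }\ &\kappa B_r(u)<\log(n/m_r)+2\eta L,\\
\text{\emph{captured} if }\ &\kappa B_r(u)<-\log(n/m_r)-\eta L.
\end{align*}
Let $\mathcal G$ consist of the patterns with the following properties.
\begin{itemize}
\item[G1.] Every node has $B_0(u)\ge2aL$.
\item[G2.] At most $m_r/2$ nodes are captured in phase $r$, for $1\le r<R$.
\item[G3.] In phase $r<R-1$, each node sends at most $aL$ transmissions to nodes that are weak in phase $r+1$.
\item[G4.] In phase $r<R$, fewer than $aLm_r$ transmissions go from any set of $m_r$ nodes into any set of $2m_{r+1}$ nodes.
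\item[G5.] For every $i$, the pattern lies in the set given by Lemma~\ref{lem:back}, applied with all links.
\end{itemize}

\begin{lemma}\label{lem:prob}
For $C_0$ large, $\PP(\mathcal G)\ge1-O(n^{-3})$.
\end{lemma}

\begin{proof}
G5 fails with probability at most $n^{-4}$. By \eqref{eq:mgf}, G1 fails with probability at most $ne^{\kappa aL-2\theta\lambda C_0L}\le n^{-3}$. We show that the other properties fail with probability $n^{-\omega(1)}$ in each phase.

By \eqref{eq:mgf}, a node is captured with probability at most $m_rn^{-1-\eta}$. By \eqref{eq:tail}, G2 fails with probability at most $(2en^{-\eta})^{m_r/2}$, and $m_r\ge g\to\infty$.

By Chebyshev's inequality, a node is weak with probability $O(1/L)$. By \eqref{eq:tail}, at most $n/\sqrt L$ nodes are weak in phase $r+1$, except with probability $n^{-\omega(1)}$. Given such a set of weak nodes, the number of transmissions into it from one node in phase $r$ is Poisson with mean $O(\sqrt L)$. It exceeds $aL$ with probability at most $(C/\sqrt L)^{aL}=n^{-\omega(1)}$. This proves G3.

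For G4, let $y=m_{r+1}/n\le2/\sqrt L$. There are at most $(e/y)^{3m_{r+1}}\le(e/y)^{3gm_r}$ pairs of sets. For each pair, the number of transmissions is Poisson with mean $O(Lm_ry)$. Since $g=o(L)$ and $y\to0$, the failure probability is at most
\[
(e/y)^{3gm_r}(Cy)^{aLm_r}\le y^{aLm_r/2}=n^{-\omega(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sep}
For $C_1$ large, $\mathcal G$ is separating.
\end{lemma}

\begin{proof}
Take two executions with patterns in $\mathcal G$ and different input vectors. We claim that at the start of each phase $r<R$, the set $S$ contains a set $A_r$ of $m_r$ nodes with
\begin{align}\label{eq:surplus}
B_r^0(u)+B_r^1(u)\ge4aL,\qquad u\in A_r.
\end{align}
For $r=0$, take a node whose inputs differ and use G1.

Given $A_r$, let $S'$ be the set $S$ at the end of phase $r$, and sum \eqref{eq:surplus} over $A_r$. By \eqref{eq:cut}, transmissions to nodes outside $S'$ contribute at most zero. So in one execution, say $w$, at least $2aLm_r$ transmissions go from $A_r$ into $S'$ in phase $r$.

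Suppose $r<R-1$. By G3, at least $aLm_r$ of them go to nodes that are not weak in phase $r+1$ of execution $w$. By G4, there are more than $2m_{r+1}$ such recipients. By G2, at least $m_{r+1}$ of these are captured in phase $r+1$ of neither execution. For each of them, $\kappa(B^0_{r+1}+B^1_{r+1})\ge\eta L=4a\kappa L$. This proves the claim. For $r=R-1$, G4 gives $|S'|>2m_R$. Hence $|S|\ge n/\sqrt L$ throughout the final period.

Now suppose that some $i$ is outside $S(\Delta)$, and apply Lemma~\ref{lem:back} for $s\le C_1L$. In this range $n-|W|\ge n/\sqrt L$ and
\[
\Lambda'=\lambda|W|(n-|W|)/(n-1).
\]
Also, $\Lambda=O(n)$ by \eqref{eq:back}. While $|W|\le n/2$, we have $\Lambda'\ge\lambda|W|/2\ge\lambda/2$, so $\theta\Lambda\ge10L$ after time $O(L)$. From then on \eqref{eq:back} gives $|W|\ge\theta\Lambda/(2\log(1/\theta))$, so $\Lambda$ grows exponentially at a constant rate. Therefore $|W|>n/2$ after time $O(L)$. After that, $\Lambda'\ge\lambda n/(2\sqrt L)$, which contradicts $\Lambda=O(n)$ within a further time $O(\sqrt L)$. None of these constants depends on $C_1$, so $S(\Delta)=\mathcal N$ when $C_1$ is large.
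\end{proof}

Lemmas~\ref{lem:reduce}, \ref{lem:prob} and \ref{lem:sep} and the bound \eqref{eq:Delta} prove Theorem~\ref{thm:main}(a), on letting $\eta$ tend to zero sufficiently slowly with $n$.

\section{Misinformation and Lower Bound Derivations}\label{sec:lower}

Fix a window $(t-H,t]$. We consider two \emph{worlds} that coincide up to time $t-H$ and have the same random string and version creation times. The content of every version created in the window is larger by $1$, modulo $Q$, in world $1$ than in world $0$. Each world on its own has contents with the correct law.

\begin{lemma}\label{lem:two}
Suppose that for every large $t$ there are adversaries for the two worlds, and a coupling, under which the expected fraction of user nodes with different views at time $t$ is at most $\epsilon$. Then, against any class containing these adversaries,
\[
x\ge(2F-1-\epsilon)\lambda_eH-\sqrt{\lambda_eH}.
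\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that a uniformly chosen node has the same view in both worlds and is correct in both. Then $\liminf_t\PP(\mathcal E)\ge2F-1-\epsilon$. On $\mathcal E$, the version that the node outputs predates the window. Its age is then at least the number $K$ of versions created in the window. Finally, $\E[K\mathbf 1_{\mathcal E}]\ge\lambda_eH\,\PP(\mathcal E)-\E|K-\lambda_eH|$, and the last term is at most $\sqrt{\lambda_eH}$.
\end{proof}

In this section we redefine
\begin{align*}
&g=1+\frac{4(\lambda+\lambda_s)L}{\nu\kappa},\qquad R=\Big\lfloor\frac{(1-2\eta)L}{\log g}\Big\rfloor,\\
&\tau_r=\frac{(1-\eta)L-r\log g}{\nu\kappa},\qquad 1\le r\le R,
\end{align*}
and divide the window into phases of lengths $\tau_1,\ldots,\tau_R$. Then $\eta L\le\nu\kappa\tau_r\le L$ and $g^R\le n^{1-2\eta}$, and summing gives
\begin{align}
\lambda_eH=(1-2\eta+o(1))\,x^*.
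\end{align}
As $\eta$ is arbitrary, Theorem~\ref{thm:main}(b) follows once we achieve $\epsilon=o(1)$ in Lemma~\ref{lem:two}. In both constructions below, we maintain a set $S_r$ of \emph{exposed} nodes, with $S_0=\{0\}$, outside which all views agree at the end of phase $r$. We show that, with probability $1-o(1)$, the construction succeeds and $|S_R|\le L^2g^R=o(n)$.

\subsection{Clairvoyant Adversary, Recipient-Aware Protocols}

Let $\omega$ be the pattern of phase $r$ in world $0$. Let $B(u)$ denote its balances and put $b=\lceil\nu\tau_r+L^{2/3}\rceil$. Call a user node \emph{extreme} if $|B(u)|>b$. Let $A$ be the smallest set that contains $S_{r-1}$ and every extreme node receiving a transmission from $A$ in $\omega$. Let $U$ be the set of nodes outside $A$ that receive a transmission from $A$. No node of $U$ is extreme.

A \emph{matching} is an injection $\pi:U\to\mathcal N\setminus(A\cup U)$ such that $B(\pi(u))=-B(u)$ for all $u\in U$. Given a matching, form the pattern $\omega^\pi$ as follows:
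\begin{itemize}
\item redirect to $\pi(u)$ each transmission from $A$ to $u\in U$;
\item reverse the sign of each transmission sent by $U\cup\pi(U)$.
\end{itemize}
We choose $\pi$ uniformly among the matchings, give world $1$ the pattern $\omega^\pi$, and set $S_r=A\cup U\cup\pi(U)$. If there is no matching, we give world $1$ the pattern $\omega$, set $S_r=A\cup U$ and say that the phase fails.

\emph{World $1$ has the correct law.} The operation preserves every $|B(u)|$ and all transmissions within $A$, and the nodes of $\pi(U)$ are not extreme. Thus $\omega^\pi$ has the same set $A$, and has $\pi(U)$ in place of $U$. Its balances are those of $\omega$ with each $u\in U$ interchanged with $\pi(u)$. Consequently the two patterns have equally many matchings, $\pi^{-1}$ is a matching of $\omega^\pi$, and applying it returns $\omega$.

Now condition on the times and senders of all transmissions. Recipients are uniform, so the probability of a pattern depends only on its number of mutated transmissions. This number is unchanged because the total balance is unchanged. Hence $(\omega,\pi)\mapsto(\omega^\pi,\pi^{-1})$ is a probability-preserving involution. Given all earlier phases, the pattern of world $1$ therefore has the correct law. Moreover, a clairvoyant adversary in either world can sample the other world by the same rule.

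\emph{Views outside $S_r$ agree.} A transmission sent by $U\cup\pi(U)$ has the same time and recipient in both worlds, and is mutated in exactly one of them. There the adversary delivers the packet that is honestly delivered in the other world. It alters no other packet. A node outside $S_r$ receives nothing from $A$ in either world, receives identical packets from $U\cup\pi(U)$, and has identical outgoing transmissions. By induction over time, all nodes outside $S_r$ have identical views, as long as no phase has failed.

\emph{The exposed set stays small.} By a Chernoff bound, a node is extreme with probability $\exp(-\Omega(L^{1/3}))$. If $M$ is the number of transmissions that it sends in the phase, Cauchy--Schwarz gives $\rho=\E[M\mathbf 1_{\{|B|>b\}}]=o(1)$. Every node of $A\setminus S_{r-1}$ is reached from $S_{r-1}$ by a chain of distinct extreme nodes, and distinct nodes transmit independently. Summing over chains, the expected number of transmissions sent by $A$, given $S_{r-1}$, is at most
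\[
(\lambda+\lambda_s)\tau_r|S_{r-1}|\sum_{k\ge0}\rho^k\le2(\lambda+\lambda_s)\tau_r|S_{r-1}|.
\]
Each accounts for at most two new exposed nodes. Thus $\E|S_r|\le g\,\E|S_{r-1}|$, and $\E|S_r|\le g^r$. By Markov's inequality, $|S_r|\le L^2g^r$ for all $r\le R$, except with probability $R/L^2=o(1)$.

\emph{Matchings exist.} The event $B=b$ is realized by values of the two Poisson variables within $O(L^{2/3})$ of their means. Stirling's formula gives $\PP(B=b)\ge e^{-O(L^{1/3})}$. The law of $B$ is log-concave, being a convolution of log-concave laws. So, by \eqref{eq:reflect}, for every integer $|\beta|\le b$,
\[
n\PP(B=\beta)\ge n\PP(B=-b)\ge ne^{-\nu\kappa\tau_r-o(L)}=g^rn^{\eta-o(1)}.
\]
By Chernoff and union bounds, with probability $1-o(1)$ every such balance is taken by at least $2L^2g^r$ nodes, in every phase $r$. If also $|A\cup U|\le L^2g^r$, a matching can be chosen greedily. This proves the second statement of Theorem~\ref{thm:main}(b).

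\subsection{Causal Adversary}

A causal adversary does not know which nodes will make good false witnesses, so it tries many at once. We first define a random \emph{record} that does not refer to either world. We then show that a causal adversary can produce it in both.

In the record, each exposed node has a view on \emph{side} $0$ and a view on \emph{side} $1$. On side $w$ the source uses the contents of world $w$. Each unexposed node has a single \emph{plain} view. Some unexposed nodes are arranged in disjoint \emph{groups}, and the others are \emph{free}. A group has a side $w$, an extra entry (a time, a sender and a packet), and weights $\alpha_u$ on its members that sum to $1$. The \emph{augmented} view of a member is its plain view with the extra entry inserted. To \emph{close} a group, draw one member according to $\alpha$ and free the rest. The drawn member becomes exposed, with its augmented view on side $w$ and its plain view on the other side.

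Let $N=\lceil n^{1-\eta/2}/g^r\rceil$. In phase $r$, the record evolves as follows.
\begin{enumerate}
\item Each unexposed node $u$ transmits at rate $\lambda$ to a uniform other user node, and the packet is entered in all views of the recipient. A free node computes the packet from its plain view. A group member uses its augmented view with probability $p$ and its plain view with probability $q$. Its weight $\alpha_u$ is then multiplied by $q/p$ or $p/q$, respectively, and the other weights in its group are rescaled by a common factor to restore the sum. The group is closed if some weight now exceeds $1/L$.
\item Each exposed node transmits on each side $w$ at its usual rate, using its view on that side, to a uniform recipient $v$. If $v$ is not free, its group, if any, is closed. If $v$ is then still unexposed, it is exposed with its plain view on both sides. The packet is entered in its side $w$ view only. If instead $v$ is free, its identity is not recorded. A group of $N$ uniformly chosen free nodes is opened, with side $w$, this transmission as its extra entry, and equal weights.
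\item All groups are closed at the end of the phase.
\end{enumerate}
Let $Y$ count the transmissions under rule 2 in the phase. Each accounts for at most one new exposed node, namely its recipient or the member drawn from the group that it opens. So $|S_r|\le|S_{r-1}|+Y$. We abort if $|S_{r-1}|+Y$ reaches $L^2g^r$. Until then, only $O(L^2n^{1-\eta/2})$ nodes are not free.

\emph{Producing the record in world $w$.} The transmissions of unexposed nodes, and those of exposed nodes on side $w$, are the real ones. The adversary simulates side $1-w$ with its own randomness. It never alters a packet sent by a free or an exposed node. When a real transmission from an exposed node reaches a free node $h$, the adversary opens a group with $h$ and $N-1$ other uniformly chosen free nodes. We call $h$ the \emph{hidden} member. Its real view is the augmented one, and it is the member drawn when the group closes. All unexposed nodes that are not hidden really have their plain views.

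On a mutated transmission from a group member $u$, the adversary acts as follows. If the group has side $1-w$, it delivers the augmented packet. If $u$ is hidden, it delivers the plain packet. Otherwise it delivers the augmented packet with probability $\gamma/p$ and the plain packet with the remaining probability, where
\begin{align}
\gamma=\frac{p-q\alpha_u}{1-\alpha_u}\in[0,p].
\end{align}
These actions are causal.

We claim that, given the record so far, the hidden members are independent and each is distributed according to the weights of its group. This is true when a group opens, since the packet does not depend on its recipient. Times and recipients of later transmissions are independent of the hidden members. A member $u$ of a side $w$ group delivers the augmented packet with conditional probability $\alpha_uq+(1-\alpha_u)\gamma=p$, and the update in rule 1 is exactly Bayes' rule. This proves the claim by induction. A member of a side $1-w$ group also delivers the augmented packet with probability $p$.

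Hence the record has the law given by rules 1--3 in both worlds, and we couple the worlds so that their records coincide. At the end of a phase no group is open, so every unexposed node has its plain view in both worlds.

\emph{Weights rarely become large.} Consider a newly opened group, in the world given by its side. Let $\mathcal E$ be the event that it closes under rule 1. By the claim, at the time when the group closes or the construction aborts,
\begin{align}\label{eq:bias}
\PP(\mathcal E)\le L\,\PP(\alpha_h>1/L).
\end{align}
At time $s$ after the opening, $\alpha_h=N^{-1}e^{\kappa B(s)}J(s)$. Here $B(s)$ is the balance of $h$ since the opening, and $J(s)$ is the product of the rescaling factors due to the other members. A transmission of $u\ne h$ contributes the factor $\gamma/p$ with probability $\gamma$ and the factor $(1-\gamma)/q$ otherwise. Its mean is
\[
\frac{\gamma^2}{p}+\frac{(1-\gamma)^2}{q}=1+\frac{(p-\gamma)^2}{pq}\le1+C\alpha_u^2 .
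\]
While the group is open, $\sum_u\alpha_u^2\le1/L$. So $J(s)e^{-C\lambda s/L}$ is a supermartingale, and the final value of $J$ has mean $O(1)$.

Now $\log N\ge\nu\kappa\tau_r+\eta L/2$. Thus $\alpha_h>1/L$ requires either $J\ge n^{\eta/5}$ or $\max_{s\le\tau_r}\kappa B(s)\ge\nu\kappa\tau_r+\eta L/5$. Both events have probability $n^{-\Omega(1)}$, by Markov's inequality and by the maximal form of the Chernoff bound, respectively. By \eqref{eq:bias}, $\PP(\mathcal E)=n^{-\Omega(1)}$, conditionally on the record at the opening.

\emph{The exposed set stays small.} Let $Y'$ count the nodes exposed in the phase before rule 3 is applied. Such a node comes from a closure under rule 1, or from a transmission under rule 2 whose recipient is not free. The latter has conditional probability $n^{-\Omega(1)}$ per transmission and exposes at most two nodes. Conditionally on the start of the phase, we therefore have
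\begin{align*}
\E[Y']&\le n^{-\Omega(1)}\E[Y],\\
\E[Y]&\le2(\lambda+\lambda_s)\tau_r\big(|S_{r-1}|+\E[Y']\big).
\end{align*}
Since $Y$ is bounded, these give $|S_{r-1}|+\E[Y]\le g|S_{r-1}|$. Define $Z_r=|S_{r-1}|+Y$ if phase $r$ is reached, and $Z_r=0$ otherwise. By induction, $\E[Z_r]\le g^r$. The construction thus aborts with probability at most $R/L^2=o(1)$, and otherwise $|S_R|\le L^2g^R$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Analysis of Other Regimes}

We first show that gossip loses its advantage when mutation is too frequent or senders are anonymous. The threshold $1/2$ arises by the same symmetry as in \cite{PP}, and the anonymous case is an analogue of \cite{BFKN} for long packets.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Use Lemma~\ref{lem:two}, which holds for every $p$, with $H=pn/(12\lambda_s)$. Give both worlds the same source transmissions. Let $Z$ be the set of nodes contacted by the source so far in the window, so that $\E|Z|\le pn/12$. We couple the worlds so that all receptions from user nodes coincide. Then only the nodes in $Z$ have two different views, and hence two possible packets, and a causal adversary can compute both.

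If $p\ge1/2$, the adversary replaces a mutated packet, with probability $1/(2p)$, by the packet of the same sender in the other world. In either world, each transmission then carries the world $0$ packet or the world $1$ packet with probability $1/2$ each. This gives the coupling.

Suppose instead that senders are anonymous. While $|Z|\le p(n-1)$, the adversary treats a mutated packet arriving at $v$ as follows. For each $j\in Z\setminus\{v\}$, with probability $q/(p(n-1))$, it delivers the packet of $j$ in the other world. With the remaining probability it delivers a blank. In either world, $v$ then receives the packet of each $j\notin Z$, and each of the two packets of each $j\in Z$, at rate $q\lambda/(n-1)$, for $j\ne v$. It receives blanks at the remaining rate. This gives the coupling unless $|Z|$ exceeds $p(n-1)$, which has probability at most $1/6$.

In both cases $\epsilon\le1/4$, and $x\ge\lambda_eH/4-\sqrt{\lambda_eH}=\Omega(n)$.
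\end{proof}

Next we turn to sparse networks. Bounds of the form $O(D+\log n)$ are familiar for scheduled communication over noisy links of a bounded-degree network \cite{RS}. In the present model such a bound follows from Lemma~\ref{lem:back}.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For each ordered pair $(j,i)$, apply Lemma~\ref{lem:back} to node $i$ and the links of a shortest path from $j$ to $i$. The intersection $\mathcal G$ of the resulting sets has probability at least $1-n^{-3}$. Suppose that two executions with patterns in $\mathcal G$ have $j\in S(0)$ and $i\notin S(\Delta)$. Then $W(s)$ contains $i$ but never $j$, so $\mu(W(s))\ge\lambda/d$ and $|W(s)|\le D$. By \eqref{eq:back}, $\theta\lambda\Delta/d\le D\log(1/\theta)+5L$. Hence $\mathcal G$ is separating when $\Delta$ is a large constant times $d(D+L)$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

Thus a $3$-regular expander has age $O(\log n)$ with the same rate per node. By Theorem~\ref{thm:main}(b), it beats the fully connected network by a factor of order at least $\log n/\log\log n$.

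For binary contents, \eqref{eq:converse} gives the whole trade-off between age and accuracy. Modify the protocol of Theorem~\ref{thm:main}(a) so that a fraction $2(1-f)$ of the nodes add $\lfloor\lambda_e\Delta-\Delta^{2/3}\rfloor$ to their version number and guess the content. By Poisson concentration, these nodes have age $o(x^*)$ and are correct with probability $1/2-o(1)$. Hence for every $f\in[1/2,1]$, the smallest age with $F\ge f-o(1)$ is $(2f-1+o(1))x^*$.

Finally, we note what remains open. Our protocol uses very long packets and decodes by exhaustive search, and we do not know whether $x^*$ can be approached efficiently. The lower bounds allow the whole packet to mutate, so they do not cover systems with unforgeable version numbers. For recipient-aware protocols facing only causal adversaries, we have proved the upper bound $(1+o(1))x^*$ but no matching lower bound.

\end{document}
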